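# The Exact Information Scaling Law of Deep Networks Can Be a Weierstrass Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Convolutional Arithmetic Circuits (ConvACs) are deep networks whose entropy can be analysed layer by layer. Liu's information scaling law bounds the entropy gained by a ConvAC with $N$ inputs by $(2N-1)C$, where $C$ is an assumed constant. With shared weights the true gain is $gN+O(1)$, so the best improvement of that law would be a formula for $g$. We determine the smoothness exponent that $g$ is guaranteed to have as a function of the weights, and we show that $g$ has no closed form. First, when the zero pattern of the weights is fixed, $g$ has a log-Lipschitz gradient. Secondly, no exponent above 2 can be guaranteed, even for positive $2\times2$ weights. Finally, for every rational $s\in(2,3)$ we construct one weight matrix and an ellipse of representation layers along which
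$$g(t)=g_0+\gamma\sum_{j\ge1}\lambda^{-sj}\cos(\lambda^jt),\qquad \gamma>0 .$$
Thus the critical exponent is exactly 2, and smoothness above it can fail at every point. Every closed-form scaling law is off by $\Omega(N)$ almost everywhere on this ellipse.

## 1 Introduction

ConvACs turn deep convolutional networks into tensor decompositions [Cohen et al., 2016], and with normalized weights they define probability distributions [Sharir et al., 2016]. Liu [2018] used this structure to follow entropy through the network. If each mixing step adds at most $C$ to the entropy, then the deep HT-model adds at most $(2N-1)C$ and the shallow CP-model adds at most $(N+1)C$. The constant is assumed rather than derived. To guide the design of a network, such a law needs the correct coefficient of $N$ and a description of how it responds to the weights.

Three lines of work bear on this question. The first concerns hidden Markov chains. Blackwell [1957] suggested that their entropy rate is an intrinsically complicated function of the parameters. Han and Marcus [2006] proved that it is nevertheless analytic for positive weights, and gave non-analytic examples without positivity. Their proof contracts the filter along a line and does not cover trees. The second line rules out classes of formulas. Agarwal [2018] does so for certain channel capacities. Watanabe [2026] gives an obstruction for entropy rates of hidden Markov chains, and reports a differential transcendence theorem of Mergen for the binary symmetric case. The entropy rates in these last two results are still smooth. The third line concerns hierarchical spin systems, where renormalization can be chaotic [McKay et al., 1982], the free energy acquires corresponding singularities [Derrida et al., 1983], and Weierstrass-type series arise [Gluzman and Sornette, 2002]. These works treat partition functions. The entropy of a ConvAC is instead governed by a recursion on laws of posteriors, which preserves the order "more informative than" and so cannot be prescribed freely. We know of no earlier result giving the optimal smoothness of the entropy of hidden Markov trees.

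To control this recursion we use polynomial secret sharing [Shamir, 1979; Blakley and Meadows, 1984]. Mossel and Peres [2003] used secret sharing for broadcasting on trees, following Mossel's [2001] examples of chains that forget along each path but still transmit information through the tree. Our new ingredient is a code that multiplies a frequency by $\lambda$ using only $\lambda^{2+\epsilon}$ shares. A fixed-point argument makes this multiplication exact.

Our results come in three steps. Firstly, we prove that the exact coefficient $g$ is of class $C^s$ for every $s<2$ (Theorem 2). Secondly, we show that positive invertible weights already produce singular points of order arbitrarily close to 2 (Theorem 3). Finally, in our main result, we construct a ConvAC whose coefficient is a Weierstrass series of order arbitrarily close to 2 (Theorem 4). It follows that no closed form can make Liu's law exact (Theorem 5).

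Section 2 fixes the model and recalls two facts from analysis. Section 3 analyses the smoothness of the coefficient. Section 4 gives the construction, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Smoothness and Closed Forms

Logarithms are natural. For non-integer $s$, a function is $C^s$ if it has $\lfloor s\rfloor$ derivatives and the last one is locally Hölder with exponent $s-\lfloor s\rfloor$.

**Fact 1** [Hardy, 1916]. *Let $\lambda>1$ and $0<\xi<1$. The function $f(t)=\sum_{j\ge1}\lambda^{-\xi j}\cos(\lambda^jt)$ is Hölder with exponent $\xi$. At no point $t$ does $f(t+u)-f(t)=o(|u|^\xi)$ hold.*

**Definition 1.** A *closed form* is a function that is first-order definable, with real constants, in $(\mathbb R,+,\cdot,<,\exp)$.

Closed forms may use arithmetic, logarithms, case distinctions, and suprema or infima over finitely many real variables. They include every finite expression in the entropies of a fixed number of layers, optimized over auxiliary variables with fixed finite alphabets.

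**Fact 2** [Wilkie, 1996; van den Dries, 1998, Ch. 7]. *A closed form in one real variable is $C^3$ outside a finite set.*

### 2.2 Convolutional Arithmetic Circuits

The weights consist of an $r\times r$ stochastic matrix $A$, a probability vector $p$ with $pA=p$, and a representation layer $B$. The latter is a stochastic matrix from $[r]$ to a finite alphabet. The HT-model of depth $L$ with shared weights has $N=2^L$ inputs and is defined by
$$
\begin{aligned}
P_0(x\mid z)&=B(z,x),\\
P_{l+1}(X,X'\mid z)&=\Big(\sum_aA(z,a)P_l(X\mid a)\Big)\Big(\sum_aA(z,a)P_l(X'\mid a)\Big),\\
P(X)&=\sum_zp(z)P_L(X\mid z).
\end{aligned}
$$
Equivalently, each node $v$ of a binary tree has a state $Z_v$. The root state has law $p$, and each child is drawn from its parent by $A$, independently. Leaf $i$ has state $d_i$ and emits $x_i$ through $B$. We write $X_v$ for the symbols emitted below $v$.

The *gain* studied by Liu is
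$$G_L=H(X)-\sum_{i=1}^NH(x_i\mid d_i).$$
If $v$ has height $l$ and parent $u$, the gain of the mixing step above $v$ is
$$c_l=H(X_v\mid Z_u)-H(X_v\mid Z_v)=H(Z_v\mid Z_u)-H(Z_v\mid Z_u,X_v).\tag{1}$$
Both expressions equal $I(X_v;Z_v\mid Z_u)$, so $0\le c_l\le\log r$.

## 3 Smoothness Analysis of ConvACs

### 3.1 CP-Model Analysis

In the CP-model, all $N$ leaves are children of the root. Hence $H(X)=NH(x_1\mid Z_{\rm root})+I(X;Z_{\rm root})$, and the gain lies between $c_0N$ and $c_0N+\log r$. The coefficient $c_0$ is a closed form in the weights. The difficulties below are therefore caused by depth.

### 3.2 HT-Model Analysis

The usual subadditivity argument identifies the exact coefficient.

**Theorem 1.** *Let $g=\sum_{l\ge0}2^{-l}c_l$. Then $gN\le G_L\le gN+\log r$ for all $L$.*

*Proof.* For $v$ at height $l$, put $H_l=H(X_v)$ and $F_l=H(X_v\mid Z_v)$. Then $F_{l+1}=2(F_l+c_l)$ and $0\le H_l-F_l\le\log r$. Hence $2^{-l}H_l\to F_0+g$.

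Let $I_l=I(X_v;X_{v'})$, where $v'$ is the sibling of $v$. The two blocks are independent given the parent state, so $0\le I_l\le\log r$. Summing the identity $H_{l+1}=2H_l-I_l$ gives
$$G_L-gN=\sum_{k\ge0}2^{-k-1}I_{L+k}\in[0,\log r].\tag{2}$$
∎

So $g$ is the smallest coefficient that can replace $2C$ in Liu's law. It differs from the entropy per site only by the elementary term $H(x_1\mid d_1)$.

The next proof uses the fact that $n$ random draws respond to a parameter on the scale $n^{-1/2}$. The same fact underlies the bound on critical exponents of Chayes et al. [1986].

**Theorem 2.** *Let the weights depend on a parameter $\theta$ in an open convex set. Suppose that each entry $a$ of $p,A,B$ is either identically zero, or positive and $C^2$ with $\|\nabla\log a\|\le\kappa$ and $\|\nabla^2\log a\|\le\kappa^2$. Then $g$ is differentiable. For $\delta=\|\theta-\theta'\|\le1/(2\kappa)$,*
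$$\|\nabla g(\theta)-\nabla g(\theta')\|\le C_0(\log r+2)\,\kappa^2\delta\log\frac1{\kappa\delta},$$
*where $C_0$ is an absolute constant. In particular, $g$ is $C^s$ for every $s<2$.*

*Proof.* Restrict $\theta$ to a line with unit speed, and put $\Lambda=\log r+2$. The variables in (1) are generated by $n=3\cdot2^l$ successive draws from $p$ and from rows of $A$ and $B$. Let $S$ be the derivative of the log-probability of the whole sequence of draws. It is a sum of $n$ martingale differences bounded by $\kappa$. Thus $\|S\|_2\le\kappa\sqrt n$, and Azuma's inequality gives $\|S^2\|_2\le4\kappa^2n$. Also $|S'|\le\kappa^2n$.

Let $Y$ be either $Z_u$ or $(Z_u,X_v)$, and put $\ell=-\log P(Z_v\mid Y)$. Since $P(\ell>x)\le re^{-x}$, we have $\|\ell\|_2\le\log r+\sqrt2$. Moreover,
$$\ell'=\mathbb E[S\mid Y]-\mathbb E[S\mid Z_v,Y],$$
so $\mathbb E\ell'=0$ and $|\mathbb E[S\ell']|\le\mathbb ES^2$. Differentiating $H(Z_v\mid Y)=\mathbb E\ell$ gives
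$$
\begin{aligned}
|H(Z_v\mid Y)'|&=|\mathbb E[S\ell]|\le\Lambda\kappa\sqrt n,\\
|H(Z_v\mid Y)''|&=\big|\mathbb E[(S^2+S')\ell]+\mathbb E[S\ell']\big|\le5\Lambda\kappa^2n .
\end{aligned}
$$
By (1), $\|\nabla c_l\|\le4\Lambda\kappa2^{l/2}$ and $\|\nabla^2c_l\|\le30\Lambda\kappa^22^l$. The series for $g$ can therefore be differentiated once term by term, and
$$\|\nabla g(\theta)-\nabla g(\theta')\|\le\Lambda\sum_{l\ge0}\min\{30\kappa^2\delta,\;8\kappa2^{-l/2}\}.$$
Splitting the sum at $l=2\log_2(1/(\kappa\delta))$ proves the bound. ∎

### 3.3 Two-State Analysis

Positivity does not improve the exponent. The following singularity resembles the transition of continuous order found by Müller-Hartmann and Zittartz [1974]. The two moment estimates in the proof are standard in broadcasting [Evans et al., 2000].

**Theorem 3.** *Let $2<s<3$, and define $\tau\in(0,1)$ by $2\tau^2=2^{2/s}$. On $\{\pm1\}$, take $A(z,z')=(1+\tau zz')/2$ and $B(z,x)=(1+\eta zx)/2$. As $\eta\to0$,*
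$$g(\eta)=\log2-H(x_1\mid d_1)-\Theta(|\eta|^s).$$
*Hence $g$ is not $C^{s'}$ near $0$ for any $s'>s$.*

*Proof.* Put $\Gamma=2\tau^2\in(\sqrt2,2)$. For $v$ at height $l$, let $y=\mathbb E[Z_v\mid X_v]$ and $\chi_l=\mathbb Ey^2$. The law of $y$ is symmetric. Let $a,b$ be independent copies of $\tau y$.

Two sibling blocks have density $1+ab$ relative to the product of their laws. The even part of $(1+x)\log(1+x)$ lies between $x^2/2$ and $x^2$ on $[-1,1]$. Therefore $I_l=\Theta(\chi_l^2)$.

Bayes' rule, followed by averaging over the sign of $b$, gives
$$\chi_{l+1}=\mathbb E\frac{(a+b)^2}{1+ab}=\mathbb E\frac{a^2+b^2-2a^2b^2}{1-a^2b^2}\le\Gamma\chi_l,\qquad\chi_0=\eta^2 .$$
For a lower bound, let $T$ be the sum of the symbols below $v$. Then $\mathbb E[TZ_v]=\eta(2\tau)^l$ and
$$\mathbb ET^2=2^l\Big(1+\frac{\eta^2}2\sum_{k=1}^l\Gamma^k\Big)\le2^l(1+2\eta^2\Gamma^l).$$
Cauchy–Schwarz gives $\chi_l\ge\eta^2\Gamma^l/(1+2\eta^2\Gamma^l)$. Hence $\chi_l=\Theta(\min\{1,\eta^2\Gamma^l\})$.

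Now apply (2) with $L=0$. Since $\Gamma^2>2$,
$$\log2-H(x_1\mid d_1)-g=\Theta\Big(\sum_l2^{-l}\min\{1,\eta^4\Gamma^{2l}\}\Big)=\Theta(|\eta|^s).$$
The term $H(x_1\mid d_1)$ is analytic near $0$, so Taylor's theorem gives the last assertion. ∎

Here $A$ is invertible, yet $c_0>0$ for $0<|\eta|<1$. So the remark in [Liu, 2018] that invertible matrices have zero gain does not hold. Its argument would require $A^{-1}$ to be stochastic.

Theorem 3 exhibits a single singular point, which a closed form could accommodate. We now make every point singular.

## 4 Weierstrass Scaling Law of ConvACs

Fix a rational $s\in(2,3)$. Choose a power of two $\lambda=2w$ such that $D=\lambda^s$ is also a power of two, say $D=2^m$. Such $\lambda$ can be taken arbitrarily large.

In the construction, certain nodes hold a secret key. How much of a key the leaves reveal oscillates with a parameter $t$. Going up $m$ layers divides the number of nodes by $D$ and multiplies the frequency of the oscillation by $\lambda$.

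### 4.1 The Code

Let $q=D^{w+3}$, and let $\mathbb F$ be the field with $q^m$ elements. Fix a bijection between $\mathbb F$ and the strings of $m$ digits in base $q$. We call these strings *addresses*. The sign $\operatorname{sgn}\alpha$ of an address is $+$ if its last digit is even and $-$ otherwise.

A *space* means a subspace $V$ of the linear forms on $\mathbb F^w$. For $K\in\mathbb F^w$, we write $K|_V$ for the values at $K$ of the forms in $V$. An index $i$ is a *pivot* of $V$ if $V$ contains a form $y_i+\sum_{j<i}\beta_jy_j$. Choosing one such form for each pivot gives a basis of $V$.

**Definition 2.** A *linear channel* maps $K\in\mathbb F^w$ to $TK+\zeta$, where $T$ is linear and $\zeta$ is independent and uniform on a subspace $U$. Its *known space* $V$ consists of the forms that vanish on $T^{-1}U$. Its *noise dimension* is $\dim U$.

The output determines $K|_V$, and it is uniform on a coset of $U$ that depends only on $K|_V$. After a change of coordinates, it therefore consists of $K|_V$ and $\dim U$ independent uniform symbols. Both $V$ and $\dim U$ are determined by the transition probabilities of the channel.

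Given thresholds $k\in\{3,\dots,D\}^w$, we encode a key $K\in\mathbb F^w$ as follows.

1. Draw $u_1^+,\dots,u_w^+\in\mathbb F^w$ independently and uniformly. Set $u^-_{w+1-i}=K-u_i^+$.
2. Let $f_i^\pm$ be a polynomial of degree less than $k_i+w$. Its top $w$ coefficients are $u_i^\pm$, and its other $k_i$ coefficients are independent and uniform.
3. The *share* at an address $\alpha$ with sign $\varepsilon$ is $K_\alpha=(f_1^\varepsilon(\alpha),\dots,f_w^\varepsilon(\alpha))\in\mathbb F^w$.

Fix addresses $\alpha_1,\dots,\alpha_D$ and spaces $V_1,\dots,V_D$. The map $K\mapsto(K_{\alpha_c}|_{V_c})_{c\le D}$ is a linear channel. Denote its known space by $W$ and its noise dimension by $\rho$. Let $n_i^\pm$ be the number of $c$ such that $\alpha_c$ has sign $\pm$ and $i$ is a pivot of $V_c$.

**Lemma 1.** *(a) If the indices $c$ with $V_c\ne0$ have at most three distinct addresses, then $W=0$.*

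*(b) Suppose that the addresses are distinct. Suppose also that there are $J^+,J^-\in\{0,\dots,w\}$ with $n_i^\pm\ge k_i+w$ for $i\le J^\pm$ and $n_i^\pm\le k_i$ for $i>J^\pm$. Then $W$ is the full space if $J^++J^->w$, and $W=0$ otherwise.*

*Proof.* Given all the vectors $u$, the values of $f_i^\pm$ at up to $k_i$ distinct points are independent and uniform. Since $k_i\ge3$, this proves (a).

For (b), fix a sign and use the pivot basis of each $V_c$. The observations split into stages $i=1,\dots,w$. Stage $i$ consists of $n_i^\pm$ values $f_i^\pm(\alpha_c)$, each shifted by a linear function of $f_1^\pm,\dots,f_{i-1}^\pm$.

For $i\le J^\pm$, interpolation recovers the polynomials $f_i^\pm$ one after another. For $i>J^\pm$, stage $i$ is uniform given all the vectors $u$, the earlier polynomials, and the polynomials of the other sign. The whole observation is therefore equivalent to
$$(u_i^+)_{i\le J^+},\qquad (K-u_i^+)_{i>w-J^-},$$
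together with independent noise. These vectors determine $K$ if the two index ranges meet. Otherwise their law does not depend on $K$. ∎

### 4.2 The Fixed Point

For a signed measure $\mu$ on the finite set of spaces, let $\mu[i]$ be the mass of the spaces that have pivot $i$. Let $\mathcal R$ be the set of pairs $(\mu_0,\mu_1)$ such that $\mu_0$ is a probability measure, $\mu_1$ has total mass zero, and
$$|\mu_1(V)|\le\tfrac12\mu_0(V)\ \text{ for all }V,\qquad\mu_1[i]\ge\tfrac1{24}\ \text{ for all }i.\tag{3}$$
This set is compact and convex. It contains $\big(\frac12(\delta_{\rm full}+\delta_0),\frac14(\delta_{\rm full}-\delta_0)\big)$, where $\delta_V$ is the point mass at $V$.

Let $a_1<b_1<\dots<a_w<b_w$ be the zeros of the Chebyshev polynomial of degree $\lambda$. They satisfy $b_{w+1-i}=-a_i$. We have $\cos\lambda\psi<0$ exactly when $\cos\psi$ lies in one of the intervals $(a_i,b_i)$.

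Given $(\mu_0,\mu_1)\in\mathcal R$, define random thresholds
$$k_i=\Big\lfloor\tfrac D2\big(\mu_0[i]+a_i\mu_1[i]\big)+U_i\Big\rfloor,\tag{4}$$
where the $U_i$ are independent and uniform on $[0,1)$. By (3), the expression in parentheses lies in $[\frac1{24},1]$. Hence $3\le k_i\le D$ for large $\lambda$. The law of $k$ depends continuously on $(\mu_0,\mu_1)$.

For an angle $\psi$, define the *experiment at $\psi$* as follows. Put independent uniform digits on the edges of a binary tree of height $m$. The paths from its root give addresses $\alpha_1,\dots,\alpha_D$. Given these, draw independent spaces
$$V_c\sim\mu_0+(\operatorname{sgn}\alpha_c)\cos\psi\;\mu_1 .$$
Draw $k$ independently by (4).

The joint law of the resulting $(W,\rho)$ is a polynomial of degree at most $D$ in $\cos\psi$. We can therefore write the law of $W$ as
$$\nu(\psi)=\sum_{n=0}^D\nu_n\cos n\psi .$$

**Lemma 2.** *For all sufficiently large $\lambda$, some $(\mu_0,\mu_1)\in\mathcal R$ satisfies*
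$$\mu_0=\tfrac13\nu_0+\tfrac23\delta_0,\qquad\mu_1=-\tfrac1{12}\nu_\lambda.\tag{5}$$

*Proof.* The right sides define a continuous map $(\mu_0,\mu_1)\mapsto(\mu_0',\mu_1')$ on $\mathcal R$. By Brouwer's theorem, it suffices to show that this map preserves $\mathcal R$. We have
$$\nu_0=\frac1\pi\int_0^\pi\nu(\psi)\,d\psi,\qquad\nu_\lambda=\frac2\pi\int_0^\pi\nu(\psi)\cos\lambda\psi\,d\psi .$$
Thus $\mu_0'$ is a probability measure, $\mu_1'$ has mass zero, and $|\mu_1'|\le\nu_0/6\le\mu_0'/2$. It remains to bound $\mu_1'[i]$ from below.

Put $\epsilon=(s-2)/4$ and $\Delta=\lambda^{-1-\epsilon}$. Then
$$\lambda\Delta=\lambda^{-\epsilon},\qquad D\Delta=\lambda^{1+3\epsilon},\qquad D\Delta^2=\lambda^{2\epsilon}.$$
Call $\psi\in[0,\pi]$ *good* if $x=\cos\psi$ is at distance at least $\Delta$ from every Chebyshev zero. The excluded values of $x$ have measure at most $2\lambda\Delta\to0$. Since arccos is absolutely continuous, the excluded angles have measure $o(1)$.

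Fix a good $\psi$. The last digits of the $D$ addresses are independent. Hence the addresses are distinct with probability at least $1-D^2/q$, and
$$n_i^\pm\sim\operatorname{Bin}\big(D,\tfrac12(\mu_0[i]\pm x\mu_1[i])\big).$$
By (4), $\mathbb En_i^\pm-k_i$ is within $1$ of $\frac D2\mu_1[i](\pm x-a_i)$. This last quantity has absolute value at least $D\Delta/48$.

By Hoeffding's inequality, all $\lambda$ counts are within $D\Delta/96$ of their means, except with probability $2\lambda\exp(-2D\Delta^2/96^2)=o(1)$. For large $\lambda$ we also have $D\Delta/96\ge w+1$. So with probability $1-o(1)$, Lemma 1(b) applies with
$$J^+=\#\{i:a_i<x\},\qquad J^-=\#\{i:a_i<-x\}=\#\{i:b_i>x\}.$$
Their sum is $w+\#\{i:a_i<x<b_i\}$. It exceeds $w$ exactly when $\cos\lambda\psi<0$. Therefore
$$\nu(\psi)[i]=\mathbf 1\{\cos\lambda\psi<0\}+o(1),$$
uniformly over good $\psi$, over $i$ and over $\mathcal R$. Integrating gives
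$$\mu_1'[i]=\frac1{6\pi}\int_0^\pi\max\{0,-\cos\lambda\psi\}\,d\psi+o(1)=\frac1{6\pi}+o(1).$$
This exceeds $1/24$ for large $\lambda$. ∎

From now on, we fix this $\lambda$, this pair $(\mu_0,\mu_1)$ and the corresponding law of $k$.

### 4.3 The Network

Both children of a node must use the same matrix, so each child chooses its own address at random. The observer is not told these addresses, and so we transmit them through the tree as well.

Let $\Omega$ be the group of the $4D$ angles that are multiples of $2\pi/(4D)$. A *setting* is a triple $(\omega,e,k)$ consisting of an angle $\omega\in\Omega$, a mode $e\in\{\mathrm{copy},\mathrm{fresh},\mathrm{zero}\}$ and a threshold vector $k$. There are at most $12D^{w+1}\le|\mathbb F|$ settings, and we identify them with distinct elements of $\mathbb F$.

Suppose for now that $m$ divides $L$. The nodes at height $jm$ are the *hubs of level $j$*. The $D$ hubs that lie $m$ layers below a hub are its *successors*.

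A hub receives a key $K\in\mathbb F^w$ and a *header* $M=(M_1,M_2,M_3)\in\mathbb F^3$. Here $M_1$ is an address, $M_2$ is a setting and $M_3$ is a check symbol. The *phase* $\sigma$ of the hub is the angle in $M_2$, increased by $\pi$ if $M_1$ has sign $-$. The hub then makes the following draws.

1. It draws $\omega$ uniformly from $\Omega$, and draws $k$ independently by (4).
2. It draws the mode, independently of $k$, with
$$P(\mathrm{copy})=\tfrac13-\tfrac16\cos(\lambda\omega-\sigma),\qquad P(\mathrm{fresh})=\tfrac13-\tfrac16\cos\lambda\omega .$$
The mode is zero with the remaining probability.
3. According to the mode, it encodes $K$, a fresh uniform key, or the zero key. This produces the polynomials $f_i^\pm$ of Section 4.1.
4. It draws $h_0\in\mathbb F$ uniformly and forms the cubic $h(z)=h_0+M_1z+M_2z^2+M_3z^3$.

The state of the hub consists of its key, its header and these draws. Each edge below it appends an independent uniform digit to this state. After $m$ edges the digits form an address $\alpha$, and the state is replaced by that of a new hub. This successor receives
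$$\text{the share at }\alpha\text{ as its key},\qquad\big(\alpha,(\omega,e,k),h(\alpha)\big)\text{ as its header}.$$
This defines one transition rule on a finite set, and both children apply it independently.

Follow any downward path from any hub state. The first hub below draws a uniform angle, so the second hub has a uniform phase. The setting drawn by the second hub therefore has a fixed law. The third hub receives this setting together with an address, a check symbol and a key. These last three are uniform and independent of each other and of the setting, because $h$ and the $f_i^\pm$ have independent uniform constant terms.

So the state of the third hub has a law $p_0$ that does not depend on the starting state. This law is stationary from hub to hub. Under $p_0$, the phase is uniform, and the key is uniform and independent of the header.

The rule has period $m$, because a state records between $0$ and $m-1$ digits. To remove the period, we run $m$ independent copies, one with each number of recorded digits. Let $A$ be the transition matrix of this tuple, listed by number of digits. Then $A^{4m}$ has identical rows. Let $p$ be their common value, and delete the states to which $p$ gives probability zero. The matrix $A$ is now irreducible and aperiodic.

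The representation layer $B_t$ reads only the copy that is in a hub state. It draws a space
$$V\sim\mu_0+\cos(t-\sigma)\,\mu_1\tag{6}$$
and emits $(M,V,K|_V)$. When $m$ divides $L$, all leaves read the same copy. The output then has the law of the single process described above, with its root drawn from $p_0$.

Let $\mathcal C$ denote all digits, settings, cubics, headers and leaf spaces of this process. They are generated without reference to the keys. Let $O_v$ be the list of headers and spaces emitted below a hub $v$, and let $Y_v$ be the list of emitted values $K|_V$.

Given $\mathcal C$, the map from the key of $v$ to $Y_v$ is a linear channel. Let $V_v$ be its known space and $R_v$ its noise dimension. At a leaf, $V_v$ is the emitted space and $R_v=0$.

At a higher hub, let $(W_v,\rho_v)$ be the pair of Section 4.1 for the thresholds of $v$ and the addresses and known spaces of its successors $c$. Each $Y_c$ is equivalent to the key of $c$ restricted to $V_c$, together with $R_c$ independent noise symbols. Hence
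$$V_v=\begin{cases}W_v&\text{if }e=\mathrm{copy},\\0&\text{otherwise,}\end{cases}\qquad R_v=\sum_cR_c+\rho_v+\mathbf 1\{e=\mathrm{fresh}\}\dim W_v.\tag{7}$$

The observer cannot always recover $\mathcal C$. The next lemma shows that the missing part does not matter.

**Lemma 3.** *The list $O_v$ determines the channel from the key of $v$ to $Y_v$. If $V_v\ne0$, it also determines the header of $v$.*

*Proof.* We use induction on the level. Both claims are clear at a leaf.

At a higher hub, $O_v$ determines the channel of each successor $c$, and hence $V_c$. Call $c$ *informative* if $V_c\ne0$. The list $O_v$ also determines the headers of the informative successors. The channels of the other successors ignore their input keys.

If no successor is informative, then $Y_v$ has the product of the known laws of the $Y_c$. Otherwise, the informative headers give the setting of $v$ and the addresses of all informative successors. These determine the joint law of the informative keys given the key of $v$. Composing with the channels of the successors proves the first claim.

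If $V_v\ne0$, then $W_v\ne0$. By Lemma 1(a), the informative successors have at least four distinct addresses. Their headers give four values of the cubic $h$. These determine $h$, and hence the header of $v$. ∎

### 4.4 The Scaling Law

**Theorem 4.** *For every rational $s\in(2,3)$ there are an integer $\lambda\ge2$, an irreducible aperiodic matrix $A$ and representation layers $B_t$, $t\in\mathbb R$, with the following properties.*

*(a) Some power of $A$ has rank one. Every entry of $B_t$ has the form $a+b\cos(t-\sigma)$ with $|b|\le a/2$.*

*(b) There are constants $g_0$ and $\gamma>0$ such that, for every $t$,*
$$g(t)=g_0+\gamma\sum_{j\ge1}\lambda^{-sj}\cos(\lambda^jt).\tag{8}$$

*In particular, the family satisfies the hypotheses of Theorem 2 with $\kappa=2$, but $g$ is not $C^{s'}$ on any interval for any $s'>s$.*

*Proof.* Part (a) follows from Section 4.3, (3) and (6). For (b), take $L=Jm$.

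*Step 1: the frequency is multiplied exactly.* We claim that, given its header, a hub of level $j$ with phase $\sigma$ satisfies
$$V_v\sim\mu_0+\cos(\lambda^jt-\sigma)\,\mu_1.\tag{9}$$
For $j=0$ this is (6). Suppose that it holds at level $j-1$.

Given the state of $v$ and the digits below it, the spaces $V_c$ of its successors are independent. Each successor has phase $\omega$ or $\omega+\pi$, according to its sign. So, given the header of $v$, the angle $\omega$ and the mode, the pair $(W_v,\rho_v)$ is distributed as in the experiment at $\psi=\lambda^{j-1}t-\omega$.

Since $D+\lambda<4D$, orthogonality of characters on $\Omega$ gives, for every angle $\sigma$,
$$\mathbb E_\omega\Big[\big(\tfrac13-\tfrac16\cos(\lambda\omega-\sigma)\big)\,\nu(\lambda^{j-1}t-\omega)\Big]=\tfrac13\nu_0-\tfrac1{12}\cos(\lambda^jt-\sigma)\,\nu_\lambda.\tag{10}$$
This is the contribution of the copy mode to the law of $V_v$. The other modes contribute $\frac23\delta_0$. By (5), the sum is (9).

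*Step 2: the expected dimensions.* The mean of $\rho$ in the experiment at $\psi$ is a trigonometric polynomial of degree at most $D$. Averaging over $\omega$ shows that $\mathbb E\rho_v$ does not depend on $t$.

The dimension of a space is its number of pivots. So (10) with $\sigma=0$, together with (5), gives
$$\mathbb E\big[\mathbf 1\{e=\mathrm{fresh}\}\dim W_v\big]=\sum_i\mu_0[i]+\cos(\lambda^jt)\sum_i\mu_1[i].$$
The root has a uniform phase, so by (9) the mean of $\dim V_{\rm root}$ does not depend on $t$. There are $N/D^j$ hubs of level $j$. Summing (7) over all hubs yields
$$\mathbb E[R_{\rm root}+\dim V_{\rm root}]=\mathrm{const}+N\Big(\sum_i\mu_1[i]\Big)\sum_{j=1}^JD^{-j}\cos(\lambda^jt),\tag{11}$$
where the constant does not depend on $t$.

*Step 3: the entropy.* Write $X=(O,Y)$, with $O=O_{\rm root}$ and $Y=Y_{\rm root}$. The root key is uniform and independent of $\mathcal C$. By Lemma 3, the law of $Y$ given $\mathcal C$ is therefore a function of $O$, which is itself a function of $\mathcal C$. Hence
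$$H(Y\mid O)=H(Y\mid\mathcal C)=\log|\mathbb F|\cdot\mathbb E[R_{\rm root}+\dim V_{\rm root}].$$
Given the leaf headers, the leaf spaces are independent with laws (6). Given the state $d_i$, the space is the only random part of $x_i$. Thus
$$H(O)=H(\text{leaf headers})+\sum_iH(x_i\mid d_i).$$
The law of the leaf headers does not involve $t$. Combining these identities with (11), we obtain
$$G_L(t)=\mathrm{const}+N\gamma\sum_{j=1}^J\lambda^{-sj}\cos(\lambda^jt),\qquad\gamma=\log|\mathbb F|\sum_i\mu_1[i].$$
By (3), $\gamma>0$. Divide by $N$ and let $J\to\infty$. Theorem 1 then gives (8).

Finally, $g''(t)=-\gamma\sum_j\lambda^{-(s-2)j}\cos(\lambda^jt)$. The last assertion follows from Fact 1. ∎

This limits every closed-form refinement of the law, including refinements designed for this particular matrix $A$.

**Theorem 5.** *Take the network of Theorem 4. Let $\Phi$ be any closed form in the weights that is defined along the family, and write $\Phi(t)$ for its value at $(p,A,B_t)$. Then, for almost every $t$,*
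$$\lim_{L\to\infty}\frac{|G_L(t)-N\Phi(t)|}{N}>0 .$$

*Proof.* By Theorem 1, the limit is $|g(t)-\Phi(t)|$. On $(-\pi,\pi)$, the entries of $B_t$ are rational functions of $\tan(t/2)$. By Fact 2, $\Phi$ is $C^3$ there outside a finite set.

Suppose that $f=g-\Phi$ vanishes on a set of positive measure inside an open interval where $\Phi$ is $C^3$. Let $E$ consist of the points of this set that are density points. By Lebesgue's theorem, $E$ is nonempty and each of its points is a density point of $E$. Differentiating along $E$ twice shows that $f'=f''=0$ on $E$.

Fix $t\in E$. The distance from $t+u$ to $E$ is $o(|u|)$, and $f''$ is locally Hölder with exponent $s-2$. Hence $f''(t+u)=o(|u|^{s-2})$. Since $\Phi''$ is locally Lipschitz, it follows that
$$g''(t+u)-g''(t)=o(|u|^{s-2}).$$
This contradicts Fact 1. ∎

## 5 Conclusion

With shared weights, Liu's law can be sharpened to an exact linear law with error at most $\log r$. For the shallow model, the coefficient is elementary. For the deep model, it has a log-Lipschitz gradient, but it can be a Weierstrass series of order arbitrarily close to 2. In that case every closed form misses it almost everywhere.

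The example is very wide, its matrices contain zeros, and its weights come from a fixed-point theorem. It gives roughness along a curve and makes no claim about generic weights. We have not decided the endpoint, namely whether $g$ is always twice differentiable. It also remains open whether strictly positive weights can produce a dense set of singular points.
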